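# Sampling Is Exactly Optimal against Near-Linear Indexes for Worst-Case Long-Context Attention in Dimension Four and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling estimates an attention output from $O(m)$ values, where $m=\varepsilon^{-2}\ln(1/\delta)$, and Li (2026) proved a matching lower bound for algorithms that read individual values. That bound does not cover indexes built from the values: one stored sum solves its hard instance. We show that in the worst case a near-linear index does not save a single read. Fix a finite set of possible values, an error target and a failure probability. For keys of unrestricted norm in dimension $d\ge4$ and all sufficiently large context lengths $n$, an algorithm that knows every key and adaptively reads an arbitrary table of $n^{1+o(1)}$ cells of $n^{o(1)}$ bits needs as many reads as the best estimator based on independent samples from the attention distribution. Quantitatively, with $Kn$ cells of $w$ bits, a certificate costs $(2-o(1))m$ reads as $\varepsilon,\delta\to0$, provided that $\log n\gg(1+m/d)\log(Kwm/\delta)$. This matches the leading constant of perturbed retrieval at its ideal threshold, where the previous gap was a factor of 35. If $d\ge5$ and the cells hold rounded sums that are read in an order independent of the values, contexts of polynomial length suffice and the table may have nearly $n^2$ cells. The condition $d\ge4$ in the first result is necessary.

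## 1 Introduction

An attention head outputs a weighted average of the $n$ values in its KV cache. A head that draws a few of these values in proportion to their weights can estimate the average at a cost that does not grow with $n$. Li (2026) obtains such a sample by thresholding randomly perturbed scores. At a suitable threshold, the resulting estimator reaches error $\varepsilon$ on values of unit norm, with probability $1-\delta$, from $(2+o(1))\varepsilon^{-2}\ln(4/\delta)$ values in expectation. Theorem 3 of that paper shows that $\varepsilon^{-2}\ln(1/(6\delta))/17.6$ values are necessary, even when all keys are known.

This lower bound leaves room for a large improvement. Its keys are all equal, so every query has the same output, and an algorithm that stores the mean of the values answers with one read. Practical systems do store such summaries. RetroInfer (Y. Chen et al., 2026), the best baseline at matched keys in nine of Li's ten settings, keeps the sum of the values of each cluster of keys. An index could also hold merged tokens, low-rank factors, coresets or precomputed answers.

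We ask how many reads the best such index saves. We allow any table of near-linear size, any preprocessing time and adaptive reads, and we give the algorithm all keys for free. For $d\ge4$ and long enough contexts, the worst-case saving is zero. The proof rests on a locality lemma. On a suitable set of keys, each query attends almost uniformly to $h$ tokens. After $t$ reads, there are $t$ of these tokens such that the values of all the others can be redrawn with almost no effect on the joint law of the values and the output. One read is thus worth one value, with no loss of a constant factor.

Three results follow (Section 5).

- The optimal number of reads equals the number of independent samples needed for the same task. This holds for every finite set of values and every error measure of the kind defined in Section 3 (Theorem 1).
- Under an explicit condition on the context length, the constant 2 in Li's upper bound is optimal for both the value scale and the output norm, even with adaptive stopping (Theorem 2).
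- For rounded sums read in an order independent of the values, both statements hold in dimension five against tables of nearly quadratic size (Theorem 3).

These are worst-case results. For arbitrary tables they need contexts of length exponential in the ratio of the sample size to the dimension, and they do not rule out gains on real KV caches (Section 6).

## 2 Related Work

**Sampling for attention.** SANTA (Lee et al., 2026) draws values independently from the exact softmax, which is the sampling scheme that Theorem 1 shows to be optimal. Li (2026) and Zharkov et al. (2026) obtain weighted samples by retrieval over exponentially perturbed scores. Zharkov et al. also prove that $\Omega(\min\{n,\ \log n/\log\log n+\varepsilon^{-2}\})$ keys must be retrieved when preprocessing consists of building black-box search indexes on subsets of the keys. Neither paper's lower bound allows a general table computed from the values. Without preprocessing, the optimality of sampling for averages and other symmetric functions is classical (Canetti et al., 1995; Bar-Yossef et al., 2001), and the constant 2 is the Chernoff exponent of a biased coin. Our contribution is that these bounds survive preprocessing.

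**Other lower bounds.** Space lower bounds for attention (Liberty et al., 2026; J. Y. Chen et al., 2026) do not constrain a table that can hold the whole cache. Haverbeck et al. (2026) show, under the strong exponential time hypothesis, that polynomial-time preprocessing does not give truly sublinear decoding time. Their hardness comes from finding the relevant keys, which is free in our model. Charikar and Siminelakis (2017) give a single-probe lower bound for kernel density estimation. On the algorithmic side, Huang and Chen (2026) compute batch attention in near-linear time for $d\le3$.

**Cell-probe complexity.** Our model is that of Yao (1981). The closest earlier result is due to Pătraşcu (2011), who proves that reachability in subgraphs of a butterfly of depth $h$ and large degree needs $\Omega(h)$ probes, and transfers this to rectangle stabbing. Our rectangles are his. Detecting one marked edge from an average over $h$ edges requires $\varepsilon=O(1/h)$, so reachability yields only $\Omega(1/\varepsilon)$ reads for our problem.

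Our proof combines batches of queries (Pătraşcu and Thorup, 2006) with cell sampling (Panigrahy et al., 2010; Larsen, 2012). Its conclusion resembles the simulation theorems of communication complexity (Göös et al., 2016, 2017), which Chattopadhyay et al. (2018) extended to data structures. Those theorems hold up to constant factors, whereas we need an exact count. The exponential map from rectangles to halfspaces appears in Pach and Tardos (2013), and the quadratic map from lines to halfspaces in Erickson (1996).

## 3 Problem Setup

**Attention.** The cache has keys $k_1,\dots,k_n\in\mathbb R^d$ and values $v_1,\dots,v_n$ from a finite set $\mathcal V$ of vectors, for example all vectors of 16-bit numbers. A query $q\in\mathbb R^d$ has weights $a_i\propto e^{q^\top k_i}$ that sum to one. We absorb the factor $1/\sqrt d$ into $q$. The *value distribution* of the query is $p(v)=\sum_{i:v_i=v}a_i$, a point of the simplex $\Delta(\mathcal V)$. It determines the output $o=\sum_vp(v)v$ and the value scale $M$, defined by $M^2=\sum_vp(v)\|v\|^2$. The cancellation factor is $M/\|o\|$.

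**Tasks.** A *task* consists of a compact metric space $\mathcal Y$ of answers and a closed set $\mathcal G\subseteq\Delta(\mathcal V)\times\mathcal Y$. An answer $y$ is correct for $p$ if $(p,y)\in\mathcal G$. Li's value-scale measure is the task $\|y-o\|\le\varepsilon M$, and the output-norm measure is the task $\|y-o\|\le\varepsilon\|o\|$. For both we take $\mathcal Y=\operatorname{conv}\mathcal V$, since projecting onto this set never increases the error.

The *sample complexity* $N(\mathcal G,\delta)$ is the least $t$ such that some randomized rule, given $t$ independent draws from any $p\in\Delta(\mathcal V)$, is correct for $p$ with probability at least $1-\delta$. It is infinite if there is no such $t$.

**Indexed algorithms.** An algorithm has a random seed that is independent of its input. Preprocessing sees the keys, the values and the seed, and writes a table of $s$ cells of $w$ bits. The query procedure sees $q$, all keys and the seed. It learns about the values only by reading cells, which it may choose adaptively. Computation is free, and the raw values, if kept, are part of the table. When we write $s=Kn$, we take $K$ to be a positive integer and assume as usual that a cell can hold an address, $w\ge\log_2(s+1)$.

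**Guarantees.** An algorithm *solves* a task if it is correct with probability at least $1-\delta$ for every cache and query. A *certified* algorithm may abstain. For every cache and query, the probability that it returns an incorrect estimate must be at most $\delta$.

**Rounded sums.** A cell is a *$\Lambda$-threshold summary* if its content is a function of at most $\Lambda$ bits of the form $\mathbf 1[\sum_i\phi_i(v_i)\ge0]$. The real functions $\phi_i$ may differ between bits, and may depend on the keys and the seed but not on the values. Any linear combination of the values with such coefficients, rounded to 16 bits per coordinate, is a summary with at most $2^{16}$ thresholds per coordinate. This includes raw values and cluster sums.

An algorithm is *nonadaptive* if the keys, the query and the seed determine the order in which it reads cells. Its stopping time may depend on what it reads, as in Li's descent over thresholds.

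## 4 Construction

### 4.1 Sparse instances and local outputs

An *$h$-sparse instance* is a set of $n$ keys together with a distribution over finitely many queries. Each query has a list of $h$ distinct tokens, and its weight vector is within $1/h$ in $\ell_1$ of the uniform distribution on this list.

We run an algorithm on a random query and on independent uniform values $V\in\mathcal V^n$. Let $Y$ be its output and let $Z$ be the vector of values on the query's list. Then $Z$ is uniform on $\mathcal V^h$.

We call $Y$ *$(r,\eta)$-local* if there is a random set $J\subseteq[h]$ of size exactly $r$, jointly distributed with $(Y,Z)$, such that
$$d_{\rm TV}\big((Y,J,Z),\ (Y,J,\tilde Z)\big)\le\eta .$$
Here $\tilde Z$ agrees with $Z$ on $J$ and has fresh independent uniform entries elsewhere.

### 4.2 Rectangles in dimension four

Let $g=\lfloor d/4\rfloor$ and $D=\lceil h/g\rceil$, and let $b\ge2$ be an integer with $hb^{D+1}\le n$. Put $U=b^D\lfloor n/(hb^{D+1})\rfloor$, so that
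$$hbU\le n\le2hbU .$$
Take $g$ copies of the grid $\{0,\dots,U-1\}\times\{0,\dots,b^D-1\}$. For $\ell=1,\dots,D$, *level* $\ell$ of a grid is its partition into $bU$ aligned rectangles of width $b^{\ell-1}$ and height $b^{D-\ell}$. We keep any $h$ of the $gD$ levels and create one token for each of their rectangles. A random query picks an independent uniform point $(x,y)$ in each grid. Its list contains, for each kept level, the rectangle that contains the point.

The aligned rectangles of width $b^{\ell-1}$ and height $b^{D-\ell+1}$ group the tokens of level $\ell$ into $U$ *bundles* of $b$ tokens. A query *meets* a bundle if its list has a token of that bundle. We use two properties.

1. At each level, the query meets exactly one bundle, which is uniform among the $U$ bundles.
2. Reveal all coordinates $x$, and then the base-$b$ digits of each $y$ from the most significant down. The bundle met at level $\ell$ of a grid is known before the $\ell$-th digit of that grid, and this digit selects a uniform token of the bundle.

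Each grid has its own four coordinates. On these, the rectangle $[x_0,x_1]\times[y_0,y_1]$ and the point $(x,y)$ are represented by
$$k=(B^{2x_0},B^{-2x_1},B^{2y_0},B^{-2y_1}),\qquad q=-B^{-1}(B^{-2x},B^{2x},B^{-2y},B^{2y}).$$
The key is zero on all other coordinates. The score lies in $[-4/B,0]$ if the point is in the rectangle, and is at most $-B$ otherwise. The remaining $n-hbU$ tokens get a rectangle outside the first grid. For large $B$, this is an $h$-sparse instance.

### 4.3 Lines in dimension five

Let $n\ge4h^2$ and $R=\lfloor n/h\rfloor$. The tokens are the points $(x,y)\in[h]\times[R]$, and any remaining tokens are placed at $(1,0)$. A random query is a uniform line $y=c_1x+c_0$ with integers $1\le c_1\le R/(2h)$ and $1\le c_0\le R/2$. Its list consists of the $h$ points of $[h]\times[R]$ on the line. There are at least $R^2/(16h)\ge n^2/(64h^3)$ lines, and two tokens lie on at most one of them.

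We set
$$k=(x,y,x^2,xy,y^2),\qquad q=-\ln(2n)\,(2c_0c_1,\,-2c_0,\,c_1^2,\,-2c_1,\,1).$$
The score is $\ln(2n)\,[c_0^2-(y-c_1x-c_0)^2]$. Tokens on the line have equal weights, and the others have total weight at most $1/(2h)$. The instance is therefore $h$-sparse.

## 5 Theory

All proofs are in Appendix A. The first lemma contains the main argument.

**Lemma 1 (Locality of arbitrary tables).** *Let $0\le t\le r<h$ and $\eta\in(0,1)$. Consider an algorithm that reads at most $t$ cells of a table of $Kn$ cells of $w$ bits. On the instance of Section 4.2, its output is $(r,\eta)$-local whenever*
$$b^{\,1-t/(r+1)}\ \ge\ 1000\,Kw\,(h/\eta)^4 .$$

The lemma allows $r=t$, which gives an exact result.

**Theorem 1 (An index saves no reads).** *Fix a finite set $\mathcal V$, a task $\mathcal G$ and $\delta\in(0,1)$, and let $N=N(\mathcal G,\delta)$.*

*(i) If $N$ is finite, then $N$ reads of raw values solve the task for every $n$ and $d$.*

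*(ii) For every integer $0\le t<N$ there are $\alpha>0$ and $n_0$ such that, for all $n\ge n_0$ and $d\ge4$, no algorithm with at most $n^{1+\alpha}$ cells of at most $n^\alpha$ bits solves the task with at most $t$ reads.*

Part (ii) uses a compactness argument, so $\alpha$ and $n_0$ are not explicit. Taking $r$ slightly larger than $t$ gives an explicit condition on $n$. We state it for two sets of values, with $\varepsilon<1$ and $\kappa>1$:

| Error measure | Values $\mathcal V$ | Effective accuracy $\bar\varepsilon$ |
|---|---|---|
| Value scale | $\{e_1,-e_1\}$ | $\varepsilon$ |
| Output norm | $\{e_1\pm\sqrt{\kappa^2-1}\,e_2\}$ | $\varepsilon/\sqrt{(\kappa^2-1)(1-\varepsilon^2)}$ |

In the second row, every query has cancellation factor at most $\kappa$. In both rows we write $m=\bar\varepsilon^{-2}\ln(1/\delta)$.

**Theorem 2 (The sharp cost of a certificate).** *For every $\gamma\in(0,1)$ there is a constant $C$ with the following property. Take either row of the table, and suppose that $\bar\varepsilon,\delta\le1/C$, $d\ge4$ and*
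$$\ln n\ \ge\ C\,(1+m/d)\,\ln(Kwm/\delta).$$
*Then there are $n$ keys and a distribution of queries such that, on independent uniform values, every certified algorithm with $Kn$ cells of $w$ bits satisfies*
$$\Pr\big[\text{an estimate is returned after at most }(2-\gamma)m\text{ reads}\big]\le\gamma .$$

In particular, an algorithm that always answers, for instance by falling back to exact attention, reads at least $(1-\gamma)(2-\gamma)m$ cells in expectation. As $\varepsilon,\delta\to0$ with $\kappa$ fixed, Theorem 2 of Li (2026) attains $(2+o(1))m$ in both rows without any index. Its threshold depends only on the scores, so it is available in our model. Li's upper and lower bounds differed by factors of about 35 and 18. Theorem 2 closes both gaps, and does so for a larger class of algorithms.

For rounded sums, a counting argument replaces Lemma 1 and gives much better parameters.

**Lemma 2 (Locality of rounded sums).** *Let $0\le t\le r<h$, $\eta\in(0,1)$ and $s,\Lambda\ge1$. Consider a nonadaptive algorithm that reads at most $t$ of $s$ cells, each a $\Lambda$-threshold summary. On the instance of Section 4.3, its output is $(r,\eta)$-local whenever $n^2\ge1024\,s\,\Lambda^4h^{11}\eta^{-5}$.*

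**Theorem 3 (Nearly quadratically many rounded sums do not help).** *Let $d\ge5$, and consider nonadaptive algorithms whose $s\ge1$ cells are $\Lambda$-threshold summaries.*

*(i) For every finite $\mathcal V$, task $\mathcal G$, $\delta\in(0,1)$ and $t<N(\mathcal G,\delta)$, there is $c>0$ such that no such algorithm with $s\le c\,n^2/\Lambda^4$ solves the task with at most $t$ reads.*

*(ii) For every $\gamma\in(0,1)$ there is $C$ such that the conclusion of Theorem 2 holds for these algorithms whenever $\bar\varepsilon,\delta\le1/C$ and $s\le(\delta/m)^C\,n^2/\Lambda^4$.*

For $s=Kn$, part (ii) needs only $n\ge K\Lambda^4(m/\delta)^C$. The exponent 2 is optimal. With values $\pm e_1$, a table of all sums $v_i+v_j$ has $\Lambda=2$ and delivers two independent draws per read, which halves the number of reads.

Finally, Theorem 1 fails below dimension four.

**Proposition 1 (Dimension four is needed).** *Let $d\le3$ and $\varepsilon\in(0,1)$. For any $n$ keys there are $O(\varepsilon^{-4}n\log^5(2n/\varepsilon))$ queries such that the weight vector of every query is within $\varepsilon$ in $\ell_1$ of the weight vector of one of them. For values of unit norm, a table of their outputs, each rounded to within $\varepsilon$, answers every query with error at most $2\varepsilon$ in one read.*

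## 6 Limitations and Discussion

**Context length.** Theorem 2 requires $\log n$ to exceed $m/d$ by a logarithmic factor, and its constant is large. It gives no numerical bound at 128K tokens. We do not know whether, in fixed dimension, contexts of length polynomial in $m/\delta$ suffice against arbitrary near-linear tables. Theorem 3 shows this only for rounded sums read nonadaptively.

**Norms.** The keys of Section 4.2 have exponentially large entries. Those of Section 4.3 are integers of size at most $n^2$, and the queries are also polynomially bounded. We make no claim for keys and queries of small norm.

**Cells and bytes.** We count the cells read and charge nothing for keys. The bounds therefore apply however candidate keys are found, but they do not decide whether Li's linear scan over compressed keys is necessary. They also leave room for saving bytes by quantizing each value.

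**Worst-case inputs.** In our instances the values are independent of the keys. On real caches, tokens with similar keys may have similar values, and cluster sums can then help.

## 7 Conclusion

From dimension four on, and for long enough contexts, a read from a near-linear index is worth exactly one sample from the attention distribution in the worst case. In this regime the sample size of perturbed retrieval at its ideal threshold is optimal, including its leading constant as $\varepsilon,\delta\to0$. A better guarantee at all context lengths must assume something about the cache or the queries, or use polynomially more memory.

## Impact Statement

This work is theoretical and uses no data or models. Its bounds describe worst-case guarantees and should not be read as predictions of how an index performs on a particular model.

## A Proofs

### A.1 From locality to sampling

The set $J$ in the definition of locality may depend on $Z$, so a local output does not directly give an algorithm that reads raw values. The next two lemmas show that it nevertheless obeys the lower bounds for sampling.

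**Lemma A.1 (Exact comparison).** *Fix $\mathcal V$, $\mathcal G$, $\delta$ and $t<N(\mathcal G,\delta)$. There are $h>t$ and $\eta\in(0,1)$ such that no algorithm that solves the task has a $(t,\eta)$-local output on any $h$-sparse instance.*

*Proof.* Suppose not. Then for every large $h$, some algorithm that solves the task has a $(t,|\mathcal V|^{-h}/h)$-local output $Y$ on some $h$-sparse instance. We construct a rule that uses $t$ independent draws.

*Change of measure.* For $p\in\Delta(\mathcal V)$, let $L_p(z)=\prod_{j=1}^h|\mathcal V|\,p(z_j)$, which lies in $[0,|\mathcal V|^h]$. Define a probability measure on $\mathcal Y$ by
$$P^h_p(A)=\mathbb E\big[\mathbf 1[Y\in A]\,L_p(Z)\big].$$
It is the law obtained by drawing $z$ from $p^{\otimes h}$ and then drawing $Y$ conditionally on $Z=z$.

A *type* $\tau$ is a vector of counts indexed by $\mathcal V$ with sum $t$. Write $p^\tau=\prod_vp(v)^{\tau_v}$ and
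$$\lambda^h_\tau(A)=|\mathcal V|^t\Pr[Y\in A\text{ and }Z_J\text{ has type }\tau].$$
Each fresh entry of $\tilde Z$ contributes an independent factor of mean one to $L_p(\tilde Z)$. Hence $\mathbb E[\mathbf 1[Y\in A]L_p(\tilde Z)]=\sum_\tau\lambda^h_\tau(A)p^\tau$. Locality now gives, for all $p$ and all Borel sets $A$,
$$\Big|P^h_p(A)-\sum_\tau\lambda^h_\tau(A)\,p^\tau\Big|\le1/h.\tag{1}$$

*The limiting rule.* There are finitely many types, each $\lambda^h_\tau$ has mass at most $|\mathcal V|^t$, and $\mathcal Y$ is compact. Along a subsequence, every $\lambda^h_\tau$ therefore converges weakly to a measure $\lambda_\tau$. Taking $A=\mathcal Y$ in (1) gives
$$\sum_\tau\lambda_\tau(\mathcal Y)\,p^\tau=1=\Big(\sum_vp(v)\Big)^t\qquad\text{on }\Delta(\mathcal V).$$
The two outer expressions are homogeneous of degree $t$, so they agree as polynomials. Thus $\lambda_\tau(\mathcal Y)$ is the multinomial coefficient $\binom t\tau$.

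Given $t$ draws of type $\tau$, our rule outputs a sample from $\lambda_\tau/\binom t\tau$. When the draws come from $p$, its output has law $P_p=\sum_\tau p^\tau\lambda_\tau$.

*Correctness.* Fix $p$. For $\xi>0$, let $O_\xi$ be the set of answers that are incorrect for every $p'$ with $\|p'-p\|_1\le\xi$. Its complement is a projection of a compact set, so $O_\xi$ is open. Since $\mathcal G$ is closed, $O_\xi$ increases to the set of answers that are incorrect for $p$ as $\xi\downarrow0$.

The value distribution of the query is within $1/h$ of the empirical distribution of $Z$. Suppose that the empirical distribution of $z$ is within $\xi/2$ of $p$ and that $h\ge2/\xi$. The algorithm's guarantee holds for every cache and query, so $\Pr[Y\in O_\xi\mid Z=z]\le\delta$. By the law of large numbers, $\limsup_hP^h_p(O_\xi)\le\delta$.

Inequality (1) and the portmanteau theorem give $P_p(O_\xi)\le\delta$. Letting $\xi\downarrow0$ shows that the rule fails with probability at most $\delta$ for every $p$. This contradicts $t<N(\mathcal G,\delta)$. $\blacksquare$

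The second lemma compares two binomial tails, in the spirit of the argument of Chakrabarti and Regev (2012) for gap-Hamming distance. We use the moderate deviation estimate (Dembo and Zeitouni, 1998, Theorem 3.7.1): if $F$ is a sum of $\nu$ independent uniform signs, $x/\sqrt\nu\to\infty$ and $x/\nu\to0$, then
$$\ln\Pr[F\ge x]=-(1+o(1))\,x^2/(2\nu).\tag{2}$$

**Lemma A.2 (Quantitative comparison).** *For every $\gamma\in(0,1)$ there is $C_0$ such that the following holds for both rows of the table in Section 5 when $\bar\varepsilon,\delta\le1/C_0$. Let*
$$A=\lceil8/\gamma\rceil,\qquad r=\lceil(2-\gamma/2)m\rceil,\qquad h=Ar,\qquad\eta=\delta^{A+1}.$$
*If a certified algorithm has an $(r,\eta)$-local output on an $h$-sparse instance, then it returns an estimate with probability at most $\gamma$.*

*Proof.* *Reduction to signs.* Identify the two values with $\pm1$, and let $\theta$ be the attention-weighted mean of these signs. Replace a returned estimate by $Y=+$ if its relevant coordinate is positive and by $Y=-$ otherwise. The relevant coordinate is the first for the value scale and the second for the output norm. This replacement preserves locality.

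If $|\theta|>\bar\varepsilon$, every correct estimate has the sign of $\theta$. For the value scale this is immediate. For the output norm, put $\sigma^2=\kappa^2-1$, so that $o=e_1+\sigma\theta e_2$. Then $|\theta|>\bar\varepsilon$ is equivalent to $\sigma|\theta|>\varepsilon\sqrt{1+\sigma^2\theta^2}=\varepsilon\|o\|$.

Let $x=\bar\varepsilon h+2$. If $\sum_jZ_j\ge x$, then $\theta\ge(x-1)/h>\bar\varepsilon$. The certificate and Hoeffding's inequality give
$$\Pr\Big[Y=-,\ \sum_jZ_j\ge x\Big]\le\delta\,e^{-\bar\varepsilon^2h/2}.\tag{3}$$

*The part on $J$ is small.* Suppose that the lemma fails along a sequence with $\bar\varepsilon,\delta\to0$. By symmetry assume $\Pr[Y=-]\ge\gamma/2$. Write $\sum_j\tilde Z_j=X+F$, where $X=\sum_{j\in J}Z_j$. Then $F$ is a sum of $h-r$ uniform signs and is independent of $(Y,X)$.

Let $\lambda=4\sqrt{h/\gamma}$. By locality and Chebyshev's inequality, for small $\delta$,
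$$\Pr[|X|>2\lambda]\le\Pr[|X+F|>\lambda]+\Pr[|F|>\lambda]\le\gamma/8+\eta\le\gamma/4 .$$
Thus $\Pr[Y=-,\ X\ge-2\lambda]\ge\gamma/4$. Using locality again, together with (3),
$$\tfrac\gamma4\Pr[F\ge x+2\lambda]\ \le\ \Pr[Y=-,\ X+F\ge x]\ \le\ \delta\,e^{-\bar\varepsilon^2h/2}+\eta.\tag{4}$$

*Comparing exponents.* Let $L=\ln(1/\delta)$ and $c=1-\gamma/4$. Then $\bar\varepsilon^2h/2\ge AcL$ and $\bar\varepsilon^2h/2=(1+o(1))AcL$. The right side of (4) is therefore at most $2e^{-(1+Ac)L}$.

Since $\bar\varepsilon^2h\to\infty$, we have $x+2\lambda=(1+o(1))\bar\varepsilon h$. By (2) with $\nu=h-r$, the left side of (4) equals $\exp\big(-(1+o(1))\,cLA^2/(A-1)\big)$. It follows that $cA^2/(A-1)\ge1+Ac$, that is, $c\ge1-1/A$. This contradicts $c=1-\gamma/4$ and $1/A\le\gamma/8$. $\blacksquare$

### A.2 Proof of Lemma 1

Total variation distance is convex under mixtures, so we may fix the seed. The algorithm is then deterministic. Let $T(V)$ be its table and $s=Kn$.

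*The transcript.* Draw $U$ independent queries $q_1,\dots,q_U$. The real query is $q_1$, and $Y$ and $Z$ refer to it. Let $P$ be the set of cells that these queries read. Form $\mathcal C$ by adding to $P$ each other cell independently with probability $\rho=U/s$. Note that $1/\rho\le2Khb$.

The *transcript* $\Pi$ is the set $\mathcal C$ together with the contents of its cells. The pair $(\Pi,q_1)$ determines $Y$. Given the values and the queries,
$$\Pr[\mathcal C=\mathcal C_0\mid V,q_1,\dots,q_U]=\mathbf 1[P\subseteq\mathcal C_0]\;\rho^{|\mathcal C_0|-|P|}(1-\rho)^{s-|\mathcal C_0|}.\tag{5}$$
We need three facts about the transcript.

(a) *Given $\Pi$, the values $V$ are independent of $q_1$.* Fix a transcript $\pi$ with cell set $\mathcal C_0$. If $T(V)$ agrees with $\pi$, we can decide whether $P\subseteq\mathcal C_0$, and in that case find $P$, by running the queries on $\pi$ alone. By (5), the joint probability of $(V,q_1,\dots,q_U,\pi)$ is thus a function of $(V,\pi)$ times a function of $(q_1,\dots,q_U,\pi)$.

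(b) *$I(V;\Pi)\le3whU$ bits.* Listing the addresses and contents, followed by an unused address, gives a prefix-free code for $\Pi$ of length $2w|\mathcal C|+w$. Moreover $\mathbb E|\mathcal C|\le tU+U\le hU$.

(c) *For every set $\mathcal E$ of pairs $(q,\pi)$,*
$$\Pr[(q_1,\Pi)\in\mathcal E]\le\rho^{-t}\max_\pi\Pr_q[(q,\pi)\in\mathcal E],$$
*where $q$ is a fresh random query.* Let $P'$ and $\Pi'$ be defined like $P$ and $\Pi$, but from $q_2,\dots,q_U$ only. Then $P'\subseteq P$ and $|P|\le|P'|+t$. By (5), given the values and the queries, each transcript is at most $\rho^{-t}$ times as likely for $\Pi$ as for $\Pi'$. The claim follows because $\Pi'$ is independent of $q_1$.

*Heavy tokens.* Set
$$\mu=\frac{\eta^2}{27whU},\qquad\Gamma=\frac{162\,wh^2}{\eta^3}.$$
Given $\Pi=\pi$, call a token *heavy* if it is on the list of $q_1$ with conditional probability greater than $\mu$, and *light* otherwise. Call a bundle *crowded* if it has more than $\Gamma$ heavy tokens. Both notions depend only on $\pi$. The next two steps show that $q_1$ rarely has more than $r$ heavy tokens.

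*The query rarely meets a crowded bundle.* For a bundle $u$, let $\beta(u)=\Pr[q_1\text{ meets }u\mid\Pi]$, and let $N_u$ count the queries $q_1,\dots,q_U$ that meet $u$. The transcript treats the queries symmetrically, so $\beta(u)=\mathbb E[N_u/U\mid\Pi]$. By property 1 of Section 4.2, $N_u$ is binomial with parameters $U$ and $1/U$, and so $\mathbb EN_u^2\le2$. There are $hU$ bundles, and Jensen's inequality gives
$$\mathbb E\sum_{u\text{ met by }q_1}\beta(u)=\mathbb E\sum_u\beta(u)^2\le\sum_u\frac{\mathbb EN_u^2}{U^2}\le\frac{2h}U .$$
A crowded bundle has $\beta(u)>\Gamma\mu$. By Markov's inequality, $q_1$ meets one with probability at most $2h/(U\Gamma\mu)=\eta/3$.

*The query has few heavy tokens in the other bundles.* Let $\mathcal E$ consist of the pairs $(q,\pi)$ such that $\pi$ is in the support of $\Pi$ and the list of $q$ has at least $r+1$ heavy tokens in uncrowded bundles.

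Fix $\pi$, and reveal a fresh query in the order of property 2. At each level, whatever has been revealed before, the selected token is a heavy token of an uncrowded bundle with probability at most $\Gamma/b$. A union bound over sets of $r+1$ levels gives $\Pr_q[(q,\pi)\in\mathcal E]\le(h\Gamma/b)^{r+1}$. By (c) and the hypothesis on $b$,
$$\Pr[(q_1,\Pi)\in\mathcal E]\le(2Khb)^t\Big(\frac{h\Gamma}b\Big)^{r+1}\le\Big(\frac{324\,Kwh^4}{\eta^3\,b^{1-t/(r+1)}}\Big)^{r+1}\le\frac\eta3 .$$

Let $J_0\subseteq[h]$ be the positions of the heavy tokens on the list of $q_1$. We have shown that $\Pr[|J_0|>r]\le2\eta/3$. If $|J_0|\le r$, let $J$ be the lexicographically first set of size $r$ that contains $J_0$. Otherwise let $J=[r]$.

*The light tokens are nearly uniform.* Fix $\Pi=\pi$, and order all $n$ tokens with the heavy ones first. Define
$$\Delta_i=\log_2|\mathcal V|-H(V_i\mid V_{<i},\Pi=\pi)\ \ge0 .$$
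By the chain rule, $\mathbb E_\Pi\sum_i\Delta_i=I(V;\Pi)$.

Now also fix $q_1$, and suppose that $|J_0|\le r$. Then $Y$, $J_0$ and $J$ are constants. By (a), the law of $V$ is still its law given $\Pi=\pi$. Under this law, in bits,
$$\begin{aligned}\mathrm{KL}(Z\,\|\,\tilde Z)&=(h-r)\log_2|\mathcal V|-H(Z_{J^c}\mid Z_J)\\&\le(h-|J_0|)\log_2|\mathcal V|-H(Z_{J_0^c}\mid Z_{J_0})\ \le\sum_{\text{light }i\text{ on the list}}\Delta_i .\end{aligned}$$
The first inequality is the chain rule together with $H(Z_{J\setminus J_0}\mid Z_{J_0})\le|J\setminus J_0|\log_2|\mathcal V|$. For the second, expand $H(Z_{J_0^c}\mid Z_{J_0})$ in the chosen order of the tokens. The term of token $i$ conditions on a subset of $V_{<i}$, so it is at least $\log_2|\mathcal V|-\Delta_i$.

Given $\Pi$, each light token is on the list with probability at most $\mu$. By (b), the last sum therefore has expectation at most $\mu I(V;\Pi)\le\eta^2/9$. Pinsker's inequality gives $d_{\rm TV}\le\sqrt{\mathrm{KL}}$. Averaging over $(\Pi,q_1)$ and applying Jensen's inequality,
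$$d_{\rm TV}\big((Y,J,Z),(Y,J,\tilde Z)\big)\le\Pr[|J_0|>r]+\eta/3\le\eta.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

(i) The algorithm knows the weights. It draws $N$ independent tokens from them and reads their values, which are independent draws from $p$. It then applies the rule that defines $N$.

(ii) Take $h$ and $\eta$ from Lemma A.1, and let $\alpha=1/(3(t+1)(h+1))$. By padding the table we may assume $K=w=\lceil n^\alpha\rceil$, which satisfies $w\ge\log_2(Kn+1)$ for large $n$. Let
$$b=\big\lceil\big(1000\,Kw(h/\eta)^4\big)^{t+1}\big\rceil=O\big(n^{2\alpha(t+1)}\big).$$
Since $D\le h$, we have $hb^{D+1}=O(n^{2/3})$, so the instance of Section 4.2 exists for large $n$. By Lemma 1 with $r=t$, the output is $(t,\eta)$-local. By Lemma A.1, the algorithm does not solve the task. $\blacksquare$

### A.4 Proof of Theorem 2

Let $t=\lfloor(2-\gamma)m\rfloor$. Modify the algorithm so that it abstains instead of making read number $t+1$. It remains certified.

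Take $r$, $h$ and $\eta$ from Lemma A.2. Then $t/(r+1)\le(2-\gamma)/(2-\gamma/2)\le1-\gamma/4$, so the hypothesis of Lemma 1 holds for
$$b=\big\lceil\big(1000\,Kw(h/\eta)^4\big)^{4/\gamma}\big\rceil .$$
We have $h=O_\gamma(m)$, $\ln b=O_\gamma(\ln(Kwm/\delta))$ and $D=O_\gamma(1+m/d)$. For large $C$, the assumption on $n$ therefore gives $hb^{D+1}\le n$, and the instance of Section 4.2 exists. It does not depend on the algorithm. Lemma 1 shows that the output is $(r,\eta)$-local, and Lemma A.2 completes the proof. $\blacksquare$

### A.5 Proof of Lemma 2

Fix the seed. The *influence* of token $i$ on a function of $V$ is the probability that the function changes when $V_i$ is redrawn.

*A summary has few influential tokens.* Consider one bit $f=\mathbf 1[\sum_i\phi_i(V_i)\ge0]$, and let $f_i(v)=\mathbb E[f\mid V_i=v]$. When $V_i$ changes from $v$ to $v'$, the bit can move only in the direction of $\phi_i(v')-\phi_i(v)$. The influence of $i$ is therefore $\mathbb E|f_i(v)-f_i(v')|$ for independent uniform $v$ and $v'$. Its square is at most $2\operatorname{Var}f_i(V_i)$.

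The centered variables $f_i(V_i)-\mathbb Ef$ are projections of $f-\mathbb Ef$ onto orthogonal subspaces, so $\sum_i\operatorname{Var}f_i(V_i)\le\operatorname{Var}f\le1/4$. The vector of influences on one bit thus has Euclidean norm at most 1. By a union bound and the triangle inequality, the vector of influences on a cell has norm at most $\Lambda$.

Let $\vartheta=\eta/(2h^2)$, and call a token *influential* for a cell if its influence exceeds $\vartheta$. Each cell has at most $\Lambda^2/\vartheta^2$ influential tokens.

*Most lines are good.* Call a line *bad* if it contains two tokens that are influential for the same cell, and *good* otherwise. Two tokens lie on at most one line, so the fraction of bad lines is at most
$$\frac{s\Lambda^4}{2\vartheta^4}\cdot\frac{64h^3}{n^2}=\frac{512\,s\Lambda^4h^{11}}{\eta^4n^2}\le\frac\eta2 .$$

*Coupling.* The algorithm is nonadaptive, so each line determines at most $t$ cells whose contents determine the output. On a good line, at most $t$ tokens are influential for any of these cells. Let $J$ be a set of $r$ positions that contains them, chosen as a function of the line. On a bad line let $J=[r]$.

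Obtain $\tilde V$ from $V$ by redrawing, one at a time, the values on the line outside $J$. Every intermediate vector is uniform. On a good line, one of the $t$ cells therefore changes with probability at most $th\vartheta\le\eta/2$. Hence $\Pr[Y(V)\ne Y(\tilde V)]\le\eta$.

Since $J$ does not depend on the values, $(Y(\tilde V),J,\tilde Z)$ has the same law as $(Y(V),J,Z)$. This law is thus within $\eta$ of the law of $(Y(V),J,\tilde Z)$. $\blacksquare$

### A.6 Proof of Theorem 3

The hypothesis of Lemma 2 implies $n\ge4h^2$, so the instance of Section 4.3 exists whenever it holds.

For (i), take $h$ and $\eta$ from Lemma A.1, set $c=\eta^5/(1024h^{11})$, and apply Lemma 2 with $r=t$.

For (ii), truncate the algorithm as in Appendix A.4 and take $r$, $h$ and $\eta$ from Lemma A.2. For large $C$ we have $1024h^{11}\eta^{-5}\le(m/\delta)^C$. Lemma 2 then applies, and Lemma A.2 gives the conclusion. $\blacksquare$

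### A.7 Proof of Proposition 1

We may assume $d=3$. We combine the packing argument of Dudley (1978) with perturbed retrieval, and we order points by their random heights, as Har-Peled and Raichel (2015) do for randomly weighted Voronoi diagrams.

We use the following bound from the randomized incremental construction of convex hulls (Clarkson and Shor, 1989). Let $k_1,\dots,k_\nu\in\mathbb R^3$, no four coplanar, be in uniformly random order. For $i\ge4$, let $X_i$ be the set of later points that lie strictly beyond some facet of $\operatorname{conv}(k_1,\dots,k_i)$ incident to $k_i$. For $i\le3$, let $X_i$ be the set of all later points. Then $\mathbb E\sum_i|X_i|=O(\nu\log(2\nu))$.

*Randomly lifted points have few upper facets.* Lift $\nu$ such points to $(k_i,E_i)\in\mathbb R^4$ with independent $E_i\sim\mathrm{Exp}(1)$. Almost surely no five lifted points lie on a hyperplane. Number the points by decreasing $E_i$, which is a uniformly random order.

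An upper facet is a set of four points for which there is $(q,c)$ with $q^\top k_j+E_j=c$ on the four and $q^\top k_j+E_j\le c$ elsewhere. Let $i$ be its first point. Earlier points have $q^\top k_j<q^\top k_i$, and the other three points of the facet have $q^\top k_j>q^\top k_i$. For $i\ge4$, the vector $q$ is therefore a nonnegative combination of the outer normals of the facets of $\operatorname{conv}(k_1,\dots,k_i)$ at $k_i$. So the other three points lie in $X_i$, which also holds trivially for $i\le3$.

The facet is thus a facet through the lift of $k_i$ of the hull of the lifted set $X_i\cup\{k_i\}$. The vertex figure at this point has dimension at most three and at most $|X_i|$ vertices, so there are at most $2|X_i|$ such facets. The expected number of upper facets is $O(\nu\log(2\nu))$.

*Separated queries have distinct samples.* Take $Q\ge2$ queries whose weight vectors have pairwise $\ell_1$ distances greater than $\varepsilon$, and let $z=\lceil2\varepsilon^{-1}\ln Q\rceil$. Replace each key by $2z$ copies, which preserves these distances. Move the copies slightly so that no four are coplanar, the distances still exceed $\varepsilon$, and all weights of the $Q$ queries are at most $1/z$.

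With shared perturbations $E_i$, let the sample of a query be $\{i:\ln a_i+E_i\ge-\ln z\}$. It contains $i$ with probability $za_i$, so it has at most $2z$ elements with probability at least $1/2$. Two of the queries have the same sample with probability
$$\prod_i\big(1-z|a_i-a_i'|\big)\le e^{-z\varepsilon}\le Q^{-2}.$$
The expected number of distinct samples of size at most $2z$ is therefore at least $(Q-1)/2$.

*Counting samples.* Each sample is the set of lifted points on or above a nonvertical hyperplane. The pairs $(q,c)$ for which $q^\top k_i+E_i$ is at least $c$ on the sample and at most $c$ elsewhere form a nonempty polyhedron that contains no line. It has a vertex, which is a hyperplane through exactly four lifted points. The sample consists of the points strictly above this hyperplane and a subset of the four. The number of samples of size at most $2z$ is thus at most 16 times the number of quadruples with at most $2z$ points strictly above their hyperplane.

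Keep each of the $2zn$ points independently with probability $1/(2z+1)$. Each such quadruple becomes an upper facet of the kept points with probability at least $e^{-1}(2z+1)^{-4}$. The expected number of kept points is at most $n$, so they have $O(n\log(2zn))$ upper facets in expectation. Hence $Q=O(z^4n\log(2zn))$. Since $z=O(\varepsilon^{-1}\ln Q)$, this gives $Q=O(\varepsilon^{-4}n\log^5(2n/\varepsilon))$.

A maximal separated set of queries has the covering property in the proposition. For values of unit norm, weight vectors within $\varepsilon$ in $\ell_1$ have outputs within $\varepsilon$, and rounding adds at most $\varepsilon$. The keys and the query determine which cell to read. $\blacksquare$
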